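\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Evolution Can Go Astray: Tight Lower Bounds for Evolutionary Algorithms on Cover Problems that Greedy Solves Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation guarantees for the evolutionary algorithm GSEMO on cover problems are proved by comparison with the greedy algorithm. We ask whether GSEMO also keeps up with the greedy algorithm on each instance, and show that it can fall behind by the whole approximation factor. There are weighted set cover instances with $m$ points and $n$ sets on which greedy is optimal, while GSEMO needs $2^{n^{\Omega(1)}}$ iterations to beat the ratio $(1-\varepsilon)\ln m$. For every $k\geq 12000$, there are instances with sets of size at most $k$ on which greedy is optimal, while GSEMO fails to beat $H_k-\varepsilon$ within a prescribed polynomial time. Hence the polynomial-time approximation ratio of GSEMO for weighted $k$-set cover is exactly $H_k$. The same holds for the related algorithm GSEIP, which refutes its published guarantee of $H_k-\frac{k-1}{8k^9}$.
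\end{abstract}

\section{Introduction}\label{sec1}

Many approximation guarantees for multi-objective evolutionary algorithms rest on one observation: a mutation can make a greedy step, and selection gives up a partial solution only for one that is at least as good. Zhang, Zhu, Tang, Ran, Du and Zhang \cite{Zhang} developed this into the bin-tracking analysis of the global simple evolutionary multi-objective optimizer (GSEMO) on the following problem.

\begin{definition}[MinGC and MinSC]
{\rm Given a set $X$ of size $n$, positive weights $w$ on $X$, and a monotone function $g$ on $2^X$, the {\em minimum general cover problem} (MinGC) asks for a lightest $C\subseteq X$ with $g(C)=g(X)$. In the {\em minimum set cover problem} (MinSC), $X$ is a family of sets whose union has $m$ {\em points}, and $g(C)$ counts the points covered by $C$. If all sets have size at most $k$, the problem is called $k$-MinSC.}
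\end{definition}

They showed that GSEMO has nearly the same approximation bound as the greedy algorithm on a wide class of MinGC instances. In their concluding discussion they attribute this to an evolutionary path that is no worse than a greedy path, and from which the process does not stray.

What is compared there is a pair of worst-case bounds. It is natural to ask about the solutions themselves. {\em If the greedy algorithm does well on an instance, must GSEMO do well on it too?} One might expect so, since GSEMO can make every greedy step and can also withdraw earlier choices.

We show that the answer is no, and that the loss can be as large as the known upper bounds allow. Write $H_k=\sum_{j=1}^k1/j$. On all our instances the greedy algorithm returns an optimal solution.
\begin{itemize}
\item For MinSC, GSEMO can stay at ratio $(1-\varepsilon)\ln m$ for $2^{n^{\Omega(1)}}$ iterations (Theorem \ref{thmexp}).
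\item For $k$-MinSC with $k\geq 12000$ and any constant $a$, GSEMO can stay at ratio $H_k-\varepsilon$ for $n^a$ iterations (Theorem \ref{thmk}). So it does not improve on $H_k$ in polynomial time, although it tries every exchange of a bounded number of sets.
\end{itemize}
Both bounds are unconditional, and the escape probabilities are so small that restarts do not help. The cause of the failure is that GSEMO finds partial solutions which are {\em better} than those on the greedy path. They displace the greedy ones, and they have only expensive completions.

\subsection{Related Works}

The greedy algorithm has ratio $H_k$ on $k$-MinSC \cite{Chvatal}. Hassin and Levin \cite{Levin} obtained $H_k-\frac{k-1}{8k^9}$ by allowing it to withdraw sets. Gupta, Lee and Li \cite{Gupta} obtained $H_k-\Omega(\log^2k/k)$ by non-oblivious local search. For large $k$, the known hardness bound $\ln k-O(\ln\ln k)$ \cite{Trevisan} is therefore too weak to determine the ratio of GSEMO, and $H_k$ is not a barrier for polynomial-time algorithms in general.

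Friedrich {\it et al.} \cite{Friedrich} proved that GSEMO \cite{Giel} reaches ratio $H_m$ on MinSC in expected polynomial time. Lower bounds on approximation are known for single-objective algorithms, such as the $(1+1)$ EA \cite{Friedrich} and the $(\mu+1)$ EA \cite{Qian}. We know of no earlier set cover instance on which GSEMO is provably far worse than the greedy algorithm.

The closest work is by Yu, Yao and Zhou \cite{Yu}. They study GSEIP, a variant of GSEMO in which only solutions covering equally many points compete. They state that it reaches $H_k$, and that for constant $k$ it reaches the Hassin--Levin ratio in expected polynomial time by simulating withdrawals. The latter statement is quoted in \cite{Zhang}. We show that it is false for $k\geq12000$ (Theorem \ref{thmseip}). The theorems of \cite{Zhang} are not affected.

Our construction uses three known ideas: prices on points as in \cite{Chvatal}, locally tree-like set systems as obstacles to local search as in \cite{Gupta}, and the expansion of random lifts, due to Amit and Linial \cite{Amit}. We prove the weak form of expansion that we need.

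Section \ref{sec2} describes the algorithms and reduces lower bounds for GSEMO to the existence of set systems called traps. Section \ref{sec3} constructs the traps and treats GSEIP. Section \ref{sec4} concludes.

\section{Overview of Algorithms and Analysis}\label{sec2}

\subsection{Greedy and GSEMO}

The {\em unit cost} of a set $S$ with respect to a family $C$ is $w(S)$ divided by the number of points of $S$ not covered by $C$. {\sc Greedy} starts from $C=\emptyset$ and adds a set of least unit cost until $C$ is a cover. Ties are broken arbitrarily. The optimal weight is denoted by $opt$.

We use GSEMO as defined in \cite{Zhang}. An {\em individual} ${\bf x}\in\{0,1\}^n$ is a subfamily of $X$. Its objectives are the number $f_1({\bf x})$ of uncovered points and the weight $f_2({\bf x})$. An individual {\em weakly dominates} another if it is no larger in either objective, and {\em dominates} it if it is also smaller in one. The population $P$ starts as $\{{\bf 0}\}$. Each iteration selects a uniformly random member of $P$ and flips each bit independently with probability $1/n$. Unless the offspring is dominated by a member of $P$, it enters $P$ and removes the members that it weakly dominates.

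Thus no member of $P$ dominates another, and $|P|\leq m+1$. Once an individual has been generated, $P$ always contains a member that weakly dominates it.

The following upper bound is known in essence \cite{Friedrich,Yu}. We include a proof to make the tightness of our results self-contained.

\begin{lemma}\label{lemupper}
GSEMO finds an $H_k$-approximate solution of $k$-MinSC in expected $O(m^2n)$ iterations.
\end{lemma}
\begin{proof}
List the numbers $w(S)/j$, for $S$ in an optimal cover and $1\leq j\leq k$, as $a_1\geq a_2\geq\cdots$. Their sum is $H_k\cdot opt$. Call ${\bf x}$ good if $f_2({\bf x})\leq\sum_{i>f_1({\bf x})}a_i$. The individual ${\bf 0}$ is good, and so is any individual that weakly dominates a good one.

Let ${\bf x}\in P$ be good with $r=f_1({\bf x})$ least, and suppose $r>0$. If the optimal set $S$ has $u_S$ uncovered points, then $\sum_Su_S\geq r$. So at least $r$ entries of the list have $j\leq u_S$, and some $S$ has $w(S)/u_S\leq a_r$. Adding $S$ costs at most $a_r+\cdots+a_{r-u_S+1}$ and gives a good individual. Hence $r$ never increases, and it decreases with probability at least $1/(e(m+1)n)$ in each iteration.
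\end{proof}

\subsection{Traps}

Consider a set $E$ of $L$ points with {\em prices} $p(z)>0$, and write $p(S)=\sum_{z\in S}p(z)$. Let $F(r)$ be the total price of the $L-r$ cheapest points. Our systems have two kinds of sets. A {\em common} set $B$ has weight $w(B)=p(B)$, and a {\em rare} set $O$ has weight $0<w(O)\leq p(O)$. A family of common sets that leaves $r$ points uncovered weighs at least $F(r)$.

\begin{definition}[trap]
{\rm Such a system is a {\em $(t,s)$-trap} if the following hold.
\begin{itemize}
\item[(T1)] For each $0\leq r\leq L$, some family of at most $s$ common sets leaves exactly $r$ points uncovered and has weight $F(r)$.
\item[(T2)] Every family that contains between $1$ and $t$ rare sets and leaves $r$ points uncovered has weight greater than $F(r)$.
\item[(T3)] There is a partition $C^*$ of $E$ consisting of all rare sets and some common sets, with this property: with respect to any $C\subsetneq C^*$, some member of $C^*\setminus C$ has unit cost at most that of every common set.
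\end{itemize}}
\end{definition}

By (T2), the families in (T1) block the rare sets, provided GSEMO finds those families first. We arrange this by {\em padding}. Let $\mu>0$ be the least slack in (T2). Take a {\em pool} $Y$ of $y$ new points and a divisor $d$ of $y$. Choose $\eta>0$, as small as we like, with
\begin{equation}\label{eqeta}
\eta(y+s)<\mu\quad\mbox{and}\quad \eta y<\frac{w(S)}{|S|+d}\ \mbox{ for every set $S$ of the trap.}
\end{equation}
The {\em padded instance} has point set $E\cup Y$ and the following sets:
\begin{itemize}
\item the members of $C^*$, with their weights;
\item each $d$-subset $Y'$ of $Y$, called a {\em pool set}, with weight $\eta$;
\item for each common set $B$ and each pool set $Y'$, the {\em variant} $B\cup Y'$, with weight $w(B)+\eta$.
\end{itemize}

\begin{lemma}\label{lemgreedy}
On the padded instance, {\sc Greedy} returns an optimal solution, and $opt=w(C^*)+\eta y/d$.
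\end{lemma}
\begin{proof}
By \eqref{eqeta}, {\sc Greedy} first takes $y/d$ disjoint pool sets. Afterwards a variant of $B$ that covers a new point has strictly larger unit cost than $B$. So by (T3) it takes exactly the members of $C^*$.

Give each pool point the value $\eta/d$, and give each $z\in S\in C^*$ the value $p(z)w(S)/p(S)\leq p(z)$. No set has total value above its weight. Hence every cover weighs at least the total value, which is $w(C^*)+\eta y/d$.
\end{proof}

\begin{lemma}\label{lemtrap}
Suppose a $(t,s)$-trap has $\rho$ rare sets and $b-1$ common sets, and $D=\binom yd>\rho$. For $\ell\geq1$, put
$$
q=\frac{\min\{(2by)^{-1},(2b)^{-s}\}}{e(y+L+1)},\qquad T_1=(y+L)\lceil \ell/q\rceil .
$$
The probability that GSEMO generates a cover of the padded instance of weight less than $p(E)$ within $T$ iterations is at most
\begin{equation}\label{eqfail}
(y+L)e^{-\ell}+(T_1\rho/n)^{t+1}+T(\rho/n)^{t+1}.
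\end{equation}
\end{lemma}
\begin{proof}
Note that $bD\leq n\leq 2bD$. Deleting the pool points turns an individual ${\bf x}$ into a family of the trap with the same rare sets and no greater weight. If ${\bf x}$ leaves $r$ points of $E$ uncovered, then $r\leq f_1({\bf x})$, and
\begin{equation}\label{eqslack}
f_2({\bf x})\geq F(r)+\mu\quad\mbox{if ${\bf x}$ has between $1$ and $t$ rare sets.}
\end{equation}
Hence every cover with at most $t$ rare sets weighs at least $F(0)=p(E)$. Call ${\bf x}$ an {\em $r$-guard} if $f_1({\bf x})\leq r$ and $f_2({\bf x})\leq F(r)+\eta(y+s)$.

{\bf Claim 1.} With probability at least $1-(y+L)e^{-\ell}$, from iteration $T_1$ on, $P$ contains an $r$-guard for every $0\leq r\leq L$.

Call an individual cheap if it consists of pool sets and weighs at most $\eta$ times the number of points it covers. By \eqref{eqeta}, anything that weakly dominates a cheap individual is cheap. So the largest number of points covered by a cheap member of $P$ never decreases.

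If that member misses a pool point, then at least $D/y$ pool sets contain this point. The member is selected, and exactly one of these sets is added, with probability at least
$$
\frac1{y+L+1}\cdot\frac{D}{y}\cdot\frac1{en}\geq q.
$$
After at most $y$ such successes, $P$ always has a cheap member covering $Y$. This member is an $L$-guard.

For $r<L$, take the family given by (T1), consisting of $s'\leq s$ sets. Adding one variant of each of them to the cheap member, and flipping nothing else, produces an $r$-guard. This has probability at least $(D/n)^{s'}/(e(y+L+1))\geq q$ per iteration. Anything that weakly dominates an $r$-guard is an $r$-guard.

Allot $\lceil\ell/q\rceil$ iterations to each of these at most $y+L$ tasks. Each task fails with probability at most $e^{-\ell}$. Claim 1 is proved.

The second term of \eqref{eqfail} bounds the probability that more than $t$ flips of rare sets occur in total in the first $T_1$ iterations. The third bounds the probability that one of the first $T$ mutations flips more than $t$ rare sets. Assume that neither event occurs and that the conclusion of Claim 1 holds.

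Up to iteration $T_1$, every individual has at most $t$ rare sets. From then on, by \eqref{eqeta} and \eqref{eqslack}, any individual with between $1$ and $t$ rare sets is dominated by a guard. By induction, the members of $P$ have no rare set and every offspring has at most $t$. So all covers generated weigh at least $p(E)$.
\end{proof}

\section{Lower Bounds for MinSC}\label{sec3}

\subsection{Sets of Unbounded Size}

When sets may be large, a nested family of common sets is enough.

\begin{theorem}\label{thmexp}
For every $\varepsilon>0$ there are $c>0$ and MinSC instances with arbitrarily large $n$ such that {\sc Greedy} returns an optimal solution, while with probability at least $1-2^{-n^c}$ every cover generated by GSEMO in its first $2^{n^c}$ iterations has weight at least $(1-\varepsilon)\ln m\cdot opt$.
\end{theorem}
\begin{proof}
Fix a small $\theta\in(0,1/4]$, let $N$ be large, and put $G=N^{\lceil1/\theta\rceil+1}$. There are {\em ordinary} points $1,\ldots,G$, where $i$ has price $1/(i+N)$. There is also a set $Z$ of $G$ further points, each of price $2\theta/G\leq 1/(G+N)$. Thus $L=2G$.

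Order the points by increasing price, with $Z$ first. The common sets are the nonempty initial segments. The rare sets are the $N$ residue classes of ordinary points modulo $N$, each of weight $(1+\theta)/N$. For large $N$ this is less than the price of a residue class.

{\bf Claim 1.} This is a $(t,1)$-trap with $t=\lfloor\theta N/2\rfloor$.

Condition (T1) is immediate. For (T2), consider a family with $u$ rare sets, $1\leq u\leq t$, whose common sets cover the first $j$ points. The ordinary points outside these common sets are $1,\ldots,r$ for some $r\geq0$. The rare sets cover $v\leq u(r+N)/N$ of them. The $v$ points following the first $j$ in our order have total price at most
$$
\frac{v}{r+N-v}\leq\frac{u/N}{1-u/N}<\frac{(1+\theta)u}{N}.
$$
The right side is the weight of the $u$ rare sets, so the family weighs more than $F(L-j-v)$.

For (T3), let $C^*$ consist of $Z$ and the rare sets. If $Z\notin C$, then $Z$ has the least unit cost among common sets. If $Z\in C$, then a common set covering $v\geq1$ new points contains $Z$. Its unit cost is at least
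$$
\frac{2\theta}{v}+\frac1{G+N}\geq\frac{2\theta}G+\frac1{G+N}\geq\frac{1+\theta}G
$$
for large $N$. The right side is the unit cost of each remaining rare set. Claim 1 is proved.

Pad with $d=\lceil10\log_2L\rceil$ and $y=2d$. Then $L^{10}\leq n\leq L^{O(1)}$. With $\ell=L$ we have $q=\Omega(L^{-3})$ and $T_1=O(L^5)$, so $T_1\rho/n\leq1/2$ for large $N$. For $T=2^{t/2}$, the bound \eqref{eqfail} is then at most $2^{-t/3}$, and $t=n^{\Omega(1)}$.

Finally, $opt\leq1+4\theta$ for small $\eta$, and $p(E)\geq\ln(G/(2N))\geq(1-\theta-o(1))\ln m$. Lemmas \ref{lemgreedy} and \ref{lemtrap} give the theorem when $\theta$ is small enough.
\end{proof}

\subsection{Sets of Bounded Size}

\begin{theorem}\label{thmk}
Let $k\geq12000$, let $\varepsilon>0$, and let $a$ be a positive integer. There are $k$-MinSC instances with arbitrarily large $n$ such that {\sc Greedy} returns an optimal solution, while with probability at least $1-n^{-a}$ every cover generated by GSEMO in its first $n^a$ iterations has weight at least $(H_k-\varepsilon)opt$.
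\end{theorem}

The initial segments are now too large. We replace them by partitions into small blocks, arranged so that one can pass from a partition to the next only by changing many blocks at once. There is a second difficulty. At some prices a rare set pays for itself almost exactly, and a block whose points all lie in such rare sets could be removed at a profit. We therefore put {\em anchors} into each block. These are points of low price that are expensive to cover in any other way.

\paragraph{The base system.} Put $h=2\lceil10H_k\rceil$. Since $k\geq12000$,
$$
h\geq20H_k\qquad\mbox{and}\qquad56h\leq k-5 .
$$
Fix an integer $M\geq1$ and put $N=2^{M+1}h(k-5)$. For each {\em scale} $i=1,\ldots,M$ take $N/2^i$ rare sets of weight $(1+\theta)2^i$, where $\theta>0$ is specified below. All rare sets are disjoint. A rare set of scale $i$ has $k$ points. The $j$-th has {\em type} $(i,j)$ and price $2^i/j$. Split the points of each type into groups of size $h$, called {\em heads}.

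The common sets are called {\em blocks}. We build one block on each head, processing the types in order of increasing price $p$.

\begin{itemize}
\item Suppose $p\leq2$. Divide the heads of the type into batches of $k-5$. For each batch create $5h$ {\em seed} blocks, each consisting of $k-5$ new points of price $1/k$. Distribute these points so that each head of the batch receives one from every seed. A head together with these $5h$ points, its {\em anchors}, is a {\em light} block.
\item Suppose $p>2$, and define $i'\geq1$ by $2^{i'}<p\leq2^{i'+1}$. Divide the heads of the type into pairs. For each pair take ten light blocks, not taken before, whose heads have types $(i',j')$ with $h/2<j'\leq h$. Give half of each of their heads to each member of the pair, as its $5h$ {\em anchors}. The first member with its anchors is a {\em light} block. The second member with its anchors also receives the $50h$ anchors of the ten old blocks, called its {\em ballast}, and is a {\em heavy} block.
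\end{itemize}

There are enough light blocks for the second case. Fix $i'$. The eligible types have price less than $p$, so they have been processed. At least half of the heads of each type are heads of light blocks, so at least
$$
\frac h2\cdot\frac{N}{2h\,2^{i'}}=\frac{N}{4\cdot2^{i'}}
$$
blocks are eligible. For each $j$, at most one type $(i,j)$ has price in $(2^{i'},2^{i'+1}]$, and it has fewer than $N/(jh2^{i'})$ heads. Each head needs five blocks. The demand is thus less than $5H_kN/(h2^{i'})\leq N/(4\cdot2^{i'})$.

We regard a seed as its own head. The {\em level} of a block is the price of the points in its head. Every block has at most $k-5$ points. The construction has the following properties.

\begin{itemize}
\item[(B1)] Each point lies in the head of exactly one block, its {\em home}. It lies in at most two other blocks, first as an anchor and then as ballast. The levels of these blocks strictly increase in this order.
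\item[(B2)] In a block of level $p$, anchors and ballast have price at most $p/2$.
\item[(B3)] Let $z$ be an anchor of a block of level $p$. The home of $z$ weighs at least $p(z)+p/4$. If $z$ lies in a rare set, of scale $i'$, then $p(z)+p/4\leq2^{i'}<p$.
\end{itemize}
To check (B2) and (B3) for $p\leq 2$, use $p(z)=1/k\leq p/2$ and the seed weight $(k-5)/k\geq1/k+1/2$. For $p>2$, use $p(z)<2p/h\leq p/4$ and $hp(z)\geq2^{i'}\geq p/2$. Ballast is cheaper than the anchors that came from the same old block.

Each batch or pair defines an {\em exchange} of level $p$. It replaces the {\em old} blocks (the seeds, or the ten light blocks) by the {\em new} blocks built on the batch or pair. The new blocks partition the points of the old blocks together with the new heads. The {\em exchange graph} has the old and new blocks as vertices. Each anchor of a new block gives an edge joining that block to the anchor's home. This multigraph is connected and has more edges than vertices.

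Let $\lambda_0<\lambda_1<\cdots<\lambda_J$ be the distinct prices, so that $\lambda_0=1/k$, $\lambda_1=2/k$ and $\lambda_J=2^M$. Let $\gamma$ be the least difference between two distinct prices, so that $\gamma\leq\lambda_0$. Put $\theta=\gamma/(k2^M)$.

\paragraph{The lift.} Let $Q$ be large. For each set $S$ of the base system and each $z\in S$, choose an independent uniformly random permutation $\pi_{S,z}$ of $[Q]=\{1,\ldots,Q\}$. Replace each point $z$ by the points $(z,u)$, $u\in[Q]$. Replace each set $S$ by the $Q$ sets $\{(z,\pi_{S,z}(u)):z\in S\}$, $u\in[Q]$. Prices, weights and roles are inherited, and (B1)--(B3) still hold.

A {\em lifted exchange} replaces all lifts of the old blocks of one exchange by all lifts of its new blocks. Its graph is defined as before. The number of lifted exchanges does not depend on $Q$.

\begin{lemma}\label{lemlift}
For every $K_1$ there is $K_2$ such that, for every $K_3$, the following hold with probability tending to $1$ as $Q\to\infty$.
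\begin{itemize}
\item[$(i)$] In the graph of a lifted exchange, if at most $K_1$ edges leave a vertex set $U$, then $U$ or its complement has at most $K_2$ vertices.
\item[$(ii)$] Consider any loopless multigraph whose vertices are at most $K_3$ sets of the lift, and whose edges are distinct points, each contained in both of its ends. It has no more edges than vertices.
\end{itemize}
\end{lemma}
\begin{proof}
$(i)$ Let $\Gamma$ be an exchange graph of the base system. The lifts of each edge of $\Gamma$ form a matching between two copies of $[Q]$, and these matchings are independent and uniform. Relabel the copies so that the matchings on a spanning tree of $\Gamma$ are the identity. Two further edges then carry independent uniform permutations $\alpha$ and $\beta$.

Let $U_0\subseteq[Q]$ be the trace of $U$ over a fixed vertex of $\Gamma$. Following the tree, the trace over any other vertex differs from $U_0$ in at most $K_1$ elements. Hence each of $\alpha(U_0)$ and $\beta(U_0)$ differs from $U_0$ in at most $3K_1$ elements. The expected number of $x$-subsets of $[Q]$ with this property is at most
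$$
\binom Qx\left(\frac{(Q+1)^{3K_1}}{\binom Qx}\right)^2=\frac{(Q+1)^{6K_1}}{\binom Qx}.
$$
The sum over $6K_1+2\leq x\leq Q-6K_1-2$ is $O(1/Q)$. So, with probability tending to $1$, for every such $U$ either $U_0$ or its complement has at most $6K_1+1$ elements. Take $K_2=(7K_1+1)\max_\Gamma|V(\Gamma)|$.

$(ii)$ A violation contains $v\leq K_3$ sets and $v+1$ points with $2v+2$ incidences. There are boundedly many choices for this pattern and its projection to the base system. Each can be placed in at most $Q^{2v+1}$ ways, and each placement occurs with probability $O(Q^{-2v-2})$.
\end{proof}

\paragraph{Rare sets do not help.} Let $C_0$ be the family of all seeds in the lift. Obtain $C_l$ from $C_{l-1}$ by performing all lifted exchanges of level $\lambda_l$. Then $C_l$ partitions the points of price at most $\lambda_l$. A family is {\em $\lambda_l$-canonical} if it arises from $C_{l-1}$ by performing some of these lifted exchanges, possibly none or all.

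For a family $C$ that leaves $r(C)$ points uncovered, define
$$
\Phi_\lambda(C)=w(C)+\lambda\,r(C)-\sum_z\min\{\lambda,p(z)\}.
$$
If $\nu(z)$ is the number of blocks of $C$ containing $z$, then $\Phi_\lambda(C)$ equals the weight of the rare sets of $C$ plus
\begin{equation}\label{eqterms}
\sum_z\Big(\nu(z)p(z)+\lambda\cdot{\bf 1}[z\mbox{ is not covered by }C]-\min\{\lambda,p(z)\}\Big).
\end{equation}
The term of $z$ is nonnegative unless $z$ lies in a rare set of $C$. So $\Phi_\lambda\geq0$ on families of blocks. Also $\Phi_\lambda=0$ on $\lambda$-canonical families.

\begin{lemma}\label{lemmain}
For every $t$ there is a lift in which $\Phi_\lambda(C)>0$ for every price $\lambda$ and every family $C$ containing between $1$ and $t$ rare sets.
\end{lemma}
\begin{proof}
Below we define constants $K_0,K_1,K_2,K_3$ in this order. They depend only on $t$ and the base system. Fix a lift for which the conclusions of Lemma \ref{lemlift} hold with these constants.

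For $\lambda=\lambda_0$ the assertion holds because every set weighs at least $\lambda_0$ times its size, and a rare set weighs strictly more. Now let $\lambda\geq\lambda_1$, and suppose that $\Phi_\lambda(C)\leq0$.

Call a point $z$ {\em defective} if $\nu(z)\geq2$, or $\nu(z)=0$ and $p(z)<\lambda$, or $\nu(z)=1$ and $p(z)>\lambda$. At most $kt$ points lie in rare sets of $C$, and their terms in \eqref{eqterms} are at least $-\lambda_J$. Every other defective point has a term of at least $\gamma$. So there are at most $K_0=\lceil kt(1+\lambda_J/\gamma)\rceil$ defective points.

{\bf Claim 1.} The blocks of $C$ differ from some $\lambda$-canonical family $\widehat C$ in at most $K$ blocks, where $K$ does not depend on $Q$.

We go through the levels from the top down. A block of $C$ with level above $\lambda$ has a head of defective points. Heads are disjoint, so $C$ has at most $K_0$ such blocks.

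Consider a lifted exchange of level $\lambda$. Let $U$ consist of its new blocks that are in $C$ and its old blocks that are not in $C$. An edge $z$ leaves $U$ only if both of its ends are in $C$ or neither is. In the first case $z$ is defective. In the second case, by (B1), $z$ is defective or lies in a block of $C$ with level above $\lambda$. Hence at most $K_1=(k+1)K_0$ edges leave $U$.

By Lemma \ref{lemlift}$(i)$, $U$ or its complement has at most $K_2$ vertices. Perform this lifted exchange in $\widehat C$ if and only if $|U|>K_2$. Then $C$ and $\widehat C$ disagree on at most $K_2$ of its new blocks. This defines $\widehat C$ and bounds the number of disagreements at level $\lambda$.

Finally, suppose that $C$ and $\widehat C$ disagree on a block $B$ of level below $\lambda$, and take $z$ in its head. The family $\widehat C$ covers $z$ exactly once. Either $z$ is defective, or $\nu(z)=1$ and the two families also disagree on another block containing $z$. By (B1), that block has a higher level. So the number of disagreements at the level of $B$ is at most $K_0$ plus $k$ times the number at higher levels. There are only $J+1$ levels. Claim 1 is proved.

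Put $K_3=K+t$. Call the sets of $C\setminus\widehat C$ {\em added} and those of $\widehat C\setminus C$ {\em removed}. Let $W$ be the set of points covered by $\widehat C$. It contains all points of price below $\lambda$, and points outside it have price at least $\lambda$. Define
$$
\sigma(A)=\begin{cases}w(A)-\lambda|A\setminus W|&\mbox{if $A$ is a block,}\\ 2^i-\lambda|A\setminus W|&\mbox{if $A$ is a rare set of scale $i$.}\end{cases}
$$
A block satisfies $\sigma(A)\geq p(A\cap W)$. A rare set of scale $i$ has at most $2^i/\lambda$ points of price at least $\lambda$. So it satisfies $\sigma(A)\geq0$, and $\sigma(A)=2^i$ if $2^i<\lambda$.

Call a point of $W$ {\em lost} if $C$ does not cover it. Since $\Phi_\lambda(\widehat C)=0$ and at least one rare set is added,
\begin{equation}\label{eqlocal}
\Phi_\lambda(C)\geq2\theta+\sum_{A\ {\rm added}}\sigma(A)+\lambda\cdot\#\{\mbox{lost points}\}-\sum_{B\ {\rm removed}}w(B).
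\end{equation}
For a block $B\in\widehat C$, of level $p\leq\lambda$, give each $z\in B$ a {\em toll}
$$
\tau(z)=\begin{cases}2/k&\mbox{if $B$ is a seed,}\\0&\mbox{if $B$ is not a seed and $z$ is in its head,}\\ p(z)+p/4&\mbox{if $z$ is an anchor of $B$,}\\ p(z)&\mbox{if $z$ is ballast of $B$.}\end{cases}
$$

{\bf Claim 2.} If $z\in B\in\widehat C$, then $\tau(z)\leq\lambda$, and $\tau(z)\leq\sigma(A)$ for every set $A\neq B$ containing $z$.

The first inequality follows from (B2) and $\lambda\geq2/k$. The second is clear when $\tau(z)=0$. There are three other cases.

Suppose $B$ is a seed. Then $A$ is a block containing at least $5h$ points of price $1/k$, as anchors or as ballast. They lie in $W$, so $\sigma(A)\geq5h/k$.

Suppose $z$ is ballast of $B$. If $A$ is a block, then $\sigma(A)\geq p(z)$. If $A$ is a rare set of scale $i'$, apply (B3) to the block in which $z$ is an anchor. This gives $2^{i'}<\lambda$, so $\sigma(A)=2^{i'}\geq p(z)$.

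Suppose $z$ is an anchor of $B$. If $A$ is a rare set or the home of $z$, then $A\subseteq W$ and (B3) gives the inequality. Otherwise $z$ is ballast of $A$. Then $A$ contains half of the head of $B$, so $\sigma(A)\geq hp/2\geq\tau(z)$. Claim 2 is proved.

{\bf Claim 3.} For $B\in\widehat C$, the tolls of all but any one point of $B$ add up to at least $w(B)$.

For a seed, this says $2(k-6)/k\geq(k-5)/k$. For another block, of level $p$, all its tolls add up to $w(B)-hp+5hp/4=w(B)+hp/4$. Each toll is at most $3p/4$ by (B2), and $h\geq3$. Claim 3 is proved.

Form a multigraph on the added and removed sets. Each point of a removed block that is not lost gives one edge, joining that block to an added set containing the point. By Lemma \ref{lemlift}$(ii)$ and Hall's theorem, each edge can be assigned to one of its ends so that no vertex receives two edges.

So in each removed block, every point but at most one is either lost or assigned to an added set that receives no other point. By Claim 2, the second and third terms on the right of \eqref{eqlocal} pay the tolls of all these points. By Claim 3, these tolls pay for the removed blocks. Hence $\Phi_\lambda(C)\geq2\theta>0$, a contradiction.
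\end{proof}

\begin{proof}[Proof of Theorem \ref{thmk}]
Put $t=5a+5$ and take $R$ disjoint copies of the lift from Lemma \ref{lemmain}. Let $n_l$ be the number of points of price $\lambda_l$ in one copy. For each $l$, add $n_l$ {\em filler} points of price $\lambda_l$, each with its own singleton as a common set. We verify that this is a $(t,s)$-trap, where $s$ is the number of common sets. The condition $w(O)\leq p(O)$ holds because $1+\theta\leq H_k$.

For (T1), we must cover exactly once all points of price below $\lambda_l$ and any prescribed number $x\leq(R+1)n_l$ of points of price $\lambda_l$, and nothing else. Use $C_l$ in $\min\{R,\lfloor x/n_l\rfloor\}$ copies and $C_{l-1}$ in the others, with $C_{-1}=\emptyset$. Add all cheaper fillers, and as many fillers of price $\lambda_l$ as are still needed.

For (T2), let $C$ leave $r$ points uncovered. Choose a price $\lambda$ such that the $L-r$ cheapest points have price at most $\lambda$ and the others have price at least $\lambda$. Then $w(C)-F(r)=\Phi_\lambda(C)$, computed over the whole system. This is a sum of contributions from the copies and the fillers. All are nonnegative, and by Lemma \ref{lemmain} a copy in which $C$ has a rare set contributes a positive amount.

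For (T3), let $C^*$ consist of the rare sets, the seeds and the filler singletons. Let $C\subsetneq C^*$, and let $B\notin C^*$ be a block covering $v\geq1$ new points, of which $z$ is the cheapest. Since $B$ contains two different prices, either it has a point already covered or it has a new point dearer than $z$. In both cases $w(B)\geq vp(z)+\gamma$. Its unit cost is therefore at least $p(z)+\gamma/k\geq(1+\theta)p(z)$. The member of $C^*$ containing $z$ has unit cost at most $(1+\theta)p(z)$.

In the base system, the rare sets have total weight $(1+\theta)MN$ and total price $H_kMN$. They have fewer than $kN$ points, so there are at most $5kN$ seed points, of total price at most $5N$. Consequently
$$
\frac{p(E)}{w(C^*)}\geq\frac{H_kM}{(1+\theta)M+5+(H_kM+5)/R}.
$$
As $\theta\leq2^{-M}$, this exceeds $H_k-\varepsilon/2$ when $M$ and $R$ are large.

Fix this trap and pad it with $d=5$, letting $y\to\infty$ through multiples of $5$. Choose $\eta$ so small that $p(E)\geq(H_k-\varepsilon)opt$. All sets have size at most $k$, and $n=\Theta(y^5)$. With $\ell=y$ we have $q=\Omega(y^{-2})$ and $T_1=O(y^4)$. For $T=n^a$, the bound \eqref{eqfail} is
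$$
O(ye^{-y})+O(n^{-(t+1)/5})+O(n^{a-t-1})=o(n^{-a}).
$$
Lemmas \ref{lemgreedy} and \ref{lemtrap} complete the proof.
\end{proof}

\subsection{Further Discussion}

GSEIP \cite{Yu} has the same starting point, parent selection and mutation as GSEMO. Its population is divided into {\em cells}, where cell $c$ is for individuals covering exactly $c$ points. An offspring competes only within its cell, and the lighter individual survives. As in the running time analysis of \cite{Yu}, each cell holds at most one individual; ties may be broken in any way. The proof of Lemma \ref{lemupper} applies to GSEIP as well.

The analysis in \cite{Yu} first {\em closes} the input. Every nonempty subset of an input set becomes available, at the least weight of an input set containing it. This leaves $opt$ unchanged.

\begin{theorem}\label{thmseip}
The lower bound of Theorem \ref{thmk} holds for GSEIP, whether or not the input is closed.
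\end{theorem}
\begin{proof}
Use the same instances. Closing multiplies the number of sets by at most $2^k$, so still $n=\Theta(y^5)$. For each set of the closed instance, fix a lightest input set containing it, and call the set rare if that input set is rare. There are $O(1)$ rare sets. Replacing each set by its input set shows that \eqref{eqslack} still holds, and that a cover with at most $t$ rare sets weighs at least $p(E)$.

Call a cell $c\leq y$ {\em settled} if its individual weighs at most $\eta c$. By \eqref{eqeta}, such an individual covers only pool points. Call a cell $y+L-r$ with $r<L$ settled if its individual weighs at most $F(r)+\eta(y+s)$. A settled cell stays settled, and cell $0$ is settled at the start.

A settled cell $c<y/4$ can settle cell $c+5$ by adding one of $\Omega(n)$ pool sets with five new points. A settled cell $c$ with $y/4\leq c<y$ can settle cell $c+1$ by adding one of at least $\binom c4=\Omega(n/y)$ pool sets with exactly one new point. Once cell $y$ is settled, it can settle each higher cell by adding variants of the sets in (T1). There are $O(y)$ such tasks, each with success probability $\Omega(y^{-2})$ per iteration. So, except with probability $O(ye^{-y})$, all cells $c\geq y/2$ are settled within some $T_1=O(y^4)$ iterations.

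Exclude the two events on rare flips from the proof of Lemma \ref{lemtrap}. Also exclude the event that one of the first $n^a$ mutations flips more than $y/(2k)$ bits, which has probability at most $n^a/\lceil y/(2k)\rceil!$. The total probability excluded is $o(n^{-a})$.

Up to iteration $T_1$, all individuals have at most $t$ rare sets. We claim that from then on no cell $c\geq y/2$ holds a rare set. For $c\leq y$ this holds because the cell is settled. An individual in cell $y+L-r$, with $r<L$, leaves at most $r$ points of $E$ uncovered. If it had between $1$ and $t$ rare sets, it would weigh at least $F(r)+\mu$, which is too much for a settled cell. An offspring landing in a cell above $y$ has its parent in a cell $c\geq y/2$, so by induction it has at most $t$ rare sets. This proves the claim, and shows that every cover generated has at most $t$ rare sets.
\end{proof}

Taking $\varepsilon<\frac{k-1}{8k^9}$ shows that, for $k\geq12000$, GSEIP does not reach the ratio $H_k-\frac{k-1}{8k^9}$ in expected polynomial time.

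The gap in \cite{Yu} can be located. The proof of Theorem 2 of its arXiv version follows a prescribed family of partial solutions, and replaces the current one whenever its cell holds a lighter individual. That individual need not belong to the family, so the next prescribed move need not exist. Lemma \ref{lemupper} and the bin-tracking proofs of \cite{Zhang} avoid this problem. Their invariants depend only on the two objective values, and their improving step exists for every individual with those values.

\section{Conclusion}\label{sec4}

GSEMO inherits the worst-case guarantee of the greedy algorithm, but it does not inherit its performance on a given instance. On weighted set cover the gap can be $(1-\varepsilon)\ln m$ for $2^{n^{\Omega(1)}}$ iterations. For sets of size at most $k$, with $k\geq12000$, it can be $H_k-\varepsilon$ for any prescribed polynomial time. Thus $H_k$ is the exact polynomial-time ratio of both GSEMO and GSEIP for these $k$.

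The proofs use weights, and they use the empty starting solution prescribed in \cite{Zhang,Yu}. We have not optimized the threshold $12000$, and the instances of Theorem \ref{thmk} are very large. It remains open which is the smallest $k$ for which $H_k$ is tight, whether the bounded-size lower bound can be made exponential, and whether the separation persists under a uniformly random start.

\end{document}
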